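\documentclass[10pt,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\GL}{\mathrm{GL}_d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\off}{\operatorname{off}}
\DeclareMathOperator*{\argmin}{arg\,min}

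\begin{document}
\title[Weakly Robust Nonlinear ICA]{Optimal Weak Robustness for\\ Nonlinear Blind Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind source separation (BSS) seeks the hidden signal $S$ behind an observed mixture $X=f(S)$. Schell proved that a solution to the linear problem responds continuously to violations of its assumptions, with a H\"older exponent below $1/4$ in a topology built from signature moments. We prove robustness in the topology of weak convergence on path space, around mixing maps that may be far from linear, and we find the optimal modulus. Let $f$ and $f^{-1}$ obey given local bounds on $k\geq1$ derivatives, and let an ideal source have independent components with non-degenerate temporal dependence. For an arbitrary actual source, the local $L^1$-error of our inversion is then at most a constant times $\min\{\TV,\sW^{k/(k+1)}\}$, where $\TV$ and $\sW$ are the total variation and bounded Wasserstein distances between the two sources. No moments are required. No exact inversion can improve either exponent, and for regular reversible sources observed at two times our non-degeneracy conditions are necessary. In Schell's original setting we obtain an explicit Lipschitz modulus.
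\end{abstract}
\maketitle

\section{Introduction}
\noindent
Blind Source Separation is the following inverse problem for a signal $S=(S_t)$ in $\R^d$:
\begin{equation}\label{eq:bss}
\text{From \ $X=(f(S_t))$ \ alone, with $f$ unknown, \ recover \ $S$.}
\end{equation}
Independent Component Analysis (ICA) makes \eqref{eq:bss} solvable by assuming that the components of $S$ are independent. This essentially suffices if $f$ is linear \cite{Comon}. It does not suffice if $f$ is nonlinear \cite{HP}, but identifiability returns when each component is suitably dependent over time \cite{SZW,HM,Halva,SO}. Real data satisfy such assumptions only approximately.

\begin{example}[Imperfect Electrodes]\label{ex:intro}
Suppose that $d$ electrodes record $d$ physiological signals. Three things are likely to go wrong:
\begin{itemize}
\item the electrodes respond in a markedly nonlinear way;
\item a small fraction of the recordings contains artefacts of arbitrary size;
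\item all recordings carry some noise, which may couple the sources to each other.
\end{itemize}
The first effect takes $f$ far from every linear map. The second can move all moments arbitrarily far, and the third can be maximal in total variation. The last two are nevertheless small in the weak topology. Does this guarantee a small error in the recovered signals, and how small?
\end{example}

A general framework for such questions is due to Schell \cite{Schell}. In the tradition of Hampel \cite{Hampel}, he calls an inversion robust if its error is continuous at the ideal causes $(S,f)$, and he takes weak convergence as the benchmark for the topology \cite[Def.~2.10]{Schell}. His main theorem \cite[Thm.~5.12]{Schell} establishes continuity at linear causes in a topology of signature moments, with a modulus $O(r^{\alpha/2})$ for some $\alpha<1/2$. In general this topology falls short of the benchmark \cite[Rem.~2.11]{Schell}, and strongly nonlinear mixtures are left open \cite[Sect.~6.4]{Schell}.

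Since then, Buchholz and Sch\"olkopf \cite{BS} have bounded the error for mixtures that are close to a linear map or a local isometry, assuming exactly independent sources. Wu \cite[Prop.~12]{Wu} has obtained Wasserstein stability up to an orthogonal map within a model class of bounded complexity, with an unspecified modulus. There are also consistency and finite-sample results for correctly specified models, e.g.\ \cite{CB,SO,Jiang}. We know of no earlier rate for nonlinear ICA under general weak perturbations of the source.

Our contributions are as follows. We first stay in the setting of \cite{Schell} and replace its H\"older modulus by an explicit Lipschitz modulus. We also show that no exact inversion can be weakly robust on the class of sources used there (Section \ref{sec:problem}). We therefore pass to sources with non-degenerate temporal dependence, and we metrise weak convergence in a way that separates rare large errors from frequent small ones (Section \ref{sec:topology}). Our main result, Theorem \ref{thm:robust}, gives an inversion that is robust in the weak topology for nonlinear mixtures. If $f^{\pm1}$ obey given local bounds on $k$ derivatives and $S_\star$ is an ideal source, then for \emph{every} source $S$ its local $L^1$-error is at most
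\[
C\min\big\{\TV(S,S_\star),\ \sW(S,S_\star)^{k/(k+1)}\big\}.
\]
The bound has no term for the distance of $f$ from linearity, and it applies to locally bi-Lipschitz mixtures ($k=1$). Theorem \ref{thm:optimal} shows that both exponents are optimal and that, for regular reversible sources observed at two times, our hypotheses cannot be weakened. Section \ref{sec:applications} returns to Example \ref{ex:intro} and lists the limitations of the result. The longer proofs, and the origins of the methods we use, are in the appendix.

\smallskip\noindent\textbf{Convention.} Throughout, $d\geq2$ and $\I\subset\R$ is compact, possibly finite. A signal is a random element of $C(\I;\R^d)$ and is identified with its law. The set of these laws is $\cM$, and maps of $\R^d$ act on signals pointwise in time. A signal is \emph{IC} if its $d$ component processes are independent. We write $Q_R=[-R,R]^d$. The letters $C,c$ denote positive constants that may change from line to line.

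\section{The Problem of Robust Blind Inversion}\label{sec:problem}

\subsection{Linear Mixtures}
We recall the setting of \cite{Schell}. Signals there have absolutely continuous paths on $[0,1]$ and finite signature moments
$\langle S\rangle_{i_1\cdots i_n}=\E\int_{t_1<\dots<t_n}\mathrm dS^{i_1}_{t_1}\cdots\mathrm dS^{i_n}_{t_n}$ for $n=2,3$.
The class $\cS_{\mathrm{orth}}$ of ideal sources consists of the signals for which both tensors are diagonal, all $\langle S\rangle_{ii}$ are positive, and at most one $\langle S\rangle_{iii}$ vanishes. Let $(S_\star,A)\in\cS_{\mathrm{orth}}\times\GL$ and let $f=A\circ(\id+\mathcal R)$ be a $C^1$-diffeomorphism. The distance of $(S,f)$ from $(S_\star,A)$ is $r=\delta+\bar d$, where
\[
\delta^2=\sum_{n=2,3}\ \sum_{i_1,\dots,i_n}\frac{(\langle S\rangle_{i_1\cdots i_n}-\langle S_\star\rangle_{i_1\cdots i_n})^2}{\langle S_\star\rangle_{i_1i_1}\cdots\langle S_\star\rangle_{i_ni_n}},
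\qquad \bar d=\min\{(\|\mathcal R\|_\infty+1)\|D\mathcal R\|_\infty,1\}.
\]
The error of a set-valued inversion $\Psi$ is
\[
\partial^{\mathrm{lin}}_\Psi(S,f)=\sup_{B\in\Psi(f(S))}\ \inf_{M,v}\ \sup_{u\neq0}\frac{|B(f(u-v))-Mu|}{|Mu|}.
\]
Here $M$ runs over the monomial matrices, $v$ over $\R^d$, and $u-v$ over the closure of $\bigcup_t\operatorname{supp}S_t$. Under a uniform integrability assumption and a prior bound on a condition number, \cite[Thm.~5.12]{Schell} gives an error $O(r^{\alpha/2})$ with $\alpha<1/2$, and $O(r^{1/2})$ if $f=A$.

Comon's classical third-order contrast \cite{Comon}, applied to the increment $\Delta X=X_1-X_0$, does better. Let $\off(T)$ be the Euclidean norm of the off-diagonal entries of a tensor $T$. Let $\hat\Phi_0(X)$ be the set of matrices $B$ that minimise $\off(\E(B\Delta X)^{\otimes3})$ subject to $\E(B\Delta X)^{\otimes2}=\mathrm I$.

\begin{proposition}[Lipschitz Modulus]\label{prop:linear}
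Let $N=\operatorname{diag}(2\langle S_\star\rangle_{ii})^{1/2}$ have condition number $\kappa$. Put $\gamma_i=\E(N^{-1}\Delta S_\star)_i^3$, and let $\gamma>0$ be the minimum of $1$ and the second smallest $|\gamma_i|$. Let $b\geq\max\{1,\E|N^{-1}\Delta S|^3\}$. If $\theta=\kappa b^2r/\gamma\leq10^{-2}$, then each $B\in\hat\Phi_0(f(S))$ has the form
\[
B=P(\mathrm I+E)N^{-1}A^{-1},\qquad \|E\|_{\mathrm{op}}\leq136\,\theta,
\]
with $P$ a signed permutation matrix. Moreover, $\partial^{\mathrm{lin}}_{\hat\Phi_0}(S,f)\leq140\,\theta$.
\end{proposition}

The integrability assumption of \cite{Schell} bounds $b$, and no prior condition bound is needed. As $\hat\Phi_0(X)$ is invariant under signed permutations, the set of solutions is Lipschitz at $(S_\star,A)$ in the Hausdorff distance as well. The topology, unlike the modulus, cannot be repaired on this class.

\begin{proposition}\label{prop:noweak}
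Suppose that $\Psi(AS)\circ A$ is a non-empty set of maps $u\mapsto Mu+v$, with $M$ monomial, for all $(S,A)\in\cS_{\mathrm{orth}}\times\GL$. Then there are such a cause $(S_\star,A)$ and signals $S_n\to S_\star$ in total variation with $\partial^{\mathrm{lin}}_\Psi(S_n,A)\geq1/2$ for all $n$.
\end{proposition}

Both propositions are proved in Appendix \ref{app:linear}. The second shows that a weakly robust theory has to use a different class of ideal sources.

\subsection{Nonlinear Mixtures}
From now on a \emph{cause} is any pair $(S,f)$ in $\mathfrak C=\cM\times C(\R^d;\R^d)$. The unavoidable ambiguity of nonlinear ICA is the group
\[
\Mon=\big\{y\mapsto(m_i(y_{\pi(i)}))_{i\leq d}\ :\ \pi\text{ a permutation},\ m_i\text{ homeomorphisms of }\R\big\}.
\]

\begin{definition}[Deviance]
An \emph{inversion} $\Psi$ assigns to each signal a non-empty set of Borel maps of $\R^d$. It is \emph{exact} on $\mathcal I\subseteq\mathfrak C$ if $\Psi(f(S))\circ f\subseteq\Mon$ for all $(S,f)\in\mathcal I$. Its \emph{deviances} are
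\[
\partial^{p,R}_\Psi(S,f)=\sup_{g\in\Psi(f(S))}\ \inf_{m\in\Mon}\|m\circ g\circ f-\id\|_{L^p(Q_R)},\qquad p\in\{1,\infty\},\ R\geq1.
\]
\end{definition}

Errors are thus measured on the scale of the source and cannot be reduced by shrinking the output. For continuous $g$, the norm with $p=\infty$ bounds $|m(g(X_t))-S_t|$ on every sample path and at every time at which $S_t\in Q_R$.

\section{A Weak Topology on Causal Space}\label{sec:topology}
We give $\mathfrak C$ the product of the weak topology on $\cM$ and the topology of locally uniform convergence. This meets the coarseness benchmark of \cite[Def.~2.10]{Schell}. An integer $k\geq1$ is fixed from now on.

\subsection{A Metric on Signal Space}
With infima over all couplings, let
\[
\TV(S,S')=\inf\mathbb P(S\neq S'),\qquad \sW(S,S')=\inf\E\min\{1,\|S-S'\|_\infty\}.
\]
It is classical that $\sW$ metrises weak convergence.

\begin{definition}
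For $S,S'\in\cM$ put
\[
\delta_k(S,S')=\inf\big\{\eta>0:\ \E\min\{1,\eta^{-1/k}\|S-S'\|_\infty\}\leq\eta\text{ for some coupling}\big\}.
\]
The \emph{IC-defect} of $S$ is $\delta_\perp(S)=\delta_k(S,S^1\otimes\dots\otimes S^d)$.
\end{definition}

For a function $a$ and $\lambda>0$ we write $\|a\|_{(\lambda)}=\|a\|_\infty+\lambda\operatorname{Lip}(a)$.

\begin{lemma}\label{lem:metric}
The function $\delta_k$ is a metric for the weak topology, and:
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sW\leq\delta_k\leq\min\{\TV,\sW^{k/(k+1)}\}$;
\item $|\E a(S)-\E a(S')|\leq2\eta\|a\|_{(\eta^{1/k})}$ whenever $\delta_k(S,S')<\eta$;
\item $|\delta_\perp(S)-\delta_\perp(S')|\leq(d+1)\delta_k(S,S')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integrand decreases in $\eta$ and is subadditive in the distance, so gluing couplings gives the triangle inequality. For $\eta\leq1$ and $x\geq0$ we have
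\[
\min\{1,x\}\leq\min\{1,\eta^{-1/k}x\}\leq\min\{1_{x>0},\ \eta^{-1/k}\min\{1,x\}\},
\]
which gives (i) and hence the first assertion. Item (ii) follows from $|a(x)-a(x')|\leq2\|a\|_{(\lambda)}\min\{1,\|x-x'\|_\infty/\lambda\}$. For (iii), replace the factors $S^j$ by $S'^j$ one at a time. Each replacement costs at most $\delta_k(S,S')$.
\end{proof}

\subsection{The Ideal Causes}
For a function $L:\N\to[1,\infty)$, let $\cH=\cH_{k,L}$ be the set of homeomorphisms $f$ of $\R^d$ with
\[
\|f\|_{W^{k,\infty}(Q_n)}\leq L(n)\quad\text{and}\quad\|f^{-1}\|_{W^{k,\infty}(Q_n)}\leq L(n)\qquad(n\in\N).
\]
We assume that $\cH$ is non-empty. The profile $L$ takes the place of the condition bound in \cite{Schell}. It may grow arbitrarily fast, so every $C^k$-diffeomorphism lies in some $\cH_{k,L}$.

The set $\cH$ is closed under inversion, and it is compact by the Arzel\`a--Ascoli theorem. Its elements are uniformly bi-Lipschitz on each cube. By the chain rule, $\cH\circ\cH\subseteq\cH_{k,L'}$ for some profile $L'$.

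\begin{definition}[Non-Degenerate Sources]\label{def:sources}
An IC signal $S$ belongs to $\cS_k$ if there are $s,t\in\I$ with the following properties. Each pair $(S^i_s,S^i_t)$ and its two marginals have positive $C^{k+1}$ densities $p_i,q_i,\tilde q_i$, and
\begin{enumerate}[label=\upshape(A\arabic*)]
\item no $\xi_i=\partial_1\partial_2\log p_i$ vanishes identically on a horizontal or vertical line;
\item no two of the pairs have the same Gaussian copula.
\end{enumerate}
\end{definition}

Condition (A2) allows any number of components to share a non-Gaussian copula. Stationarity and moments are not assumed, and paths need only be continuous.

\begin{example}
Independent Gaussian processes lie in $\cS_k$ if their correlations between two fixed times are distinct elements of $(-1,1)\setminus\{0\}$. Stationary Ornstein--Uhlenbeck processes with distinct rates are of this kind. The class also contains independent copies of a stationary chain $S^i_{t+1}=aS^i_t+\varepsilon^i_t$ with $0<|a|<1$ and standard Cauchy innovations. Here $\xi_i(u,v)$ vanishes exactly when $v-au=\pm1$, whereas for a Gaussian copula it vanishes everywhere or nowhere.
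\end{example}

\section{Robust Nonlinear Independent Component Analysis}\label{sec:robust}

\subsection{ICA-Inversion from the IC-Defect}
As in \cite{Comon,SO}, we invert by minimising dependence:
\begin{equation}\label{eq:Phi}
\hat\Phi(X)=\argmin_{g\in\cH}\ \delta_\perp(g(X)),\qquad X\in\cM.
\end{equation}
The objective is continuous on the compact set $\cH$ by Lemma \ref{lem:metric}, so $\hat\Phi(X)$ is non-empty. The inversion depends on $k$ and $L$ only. In particular, it does not use the times $s,t$.

Fix $S_\star\in\cS_k$. Our analysis rests on its pointwise mutual information
\[
K(u,v)=\sum_{i=1}^dK_i(u_i,v_i),\qquad K_i(u_i,v_i)=\log\frac{p_i(u_i,v_i)}{q_i(u_i)\tilde q_i(v_i)}.
\]
For $h\in\cH$ with inverse $\ell$, the pointwise mutual information of $h(S_\star)$ is
\[
F_\ell(y,z)=K(\ell(y),\ell(z)).
\]
The Jacobians have cancelled. Thus $F_\ell$ has $k$ locally bounded derivatives, although the two-time density of $h(S_\star)$ need only have $k-1$. This gain of one derivative is what yields the optimal exponent.

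We call a function \emph{additive} if it has the form $\sum_jG_j(y_j)$, and \emph{pair-additive} if it has the form $\sum_jG_j(y_j,z_j)$. Let $e_R(\ell)$ be the distance in $L^1(Q_R^2)$ from $F_\ell$ to the pair-additive functions. It increases with $R$ and is continuous in $\ell$.

\begin{lemma}[Factorisation]\label{lem:factor}
For each $R\geq1$ there is $C$ such that, for all $h\in\cH$ and $S\in\cM$,
\[
e_R(h^{-1})\leq C\big(\delta_k(S,S_\star)+\delta_\perp(h(S))\big).
\]
\end{lemma}

For a permutation $\pi$, let $\ell^\pi$ be the map on $Q_R$ whose $i$th component is the average of $\ell_i$ over all coordinates except $y_{\pi(i)}$.

\begin{lemma}[Rigidity]\label{lem:rigid}
\textup{(i)} If $\ell\in\cH$ and $e_R(\ell)=0$ for all $R$, then $\ell\in\Mon$.

\noindent\textup{(ii)} For each sufficiently large $R$ there are $R'$ and $C$ such that
\[
\min_\pi\|\ell-\ell^\pi\|_{L^1(Q_R)}\leq C\,e_{R'}(\ell)\qquad\text{for all }\ell\in\cH.
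\]
\end{lemma}

The proofs are in Appendices \ref{app:factor} and \ref{app:rigid}.

\subsection{Blind Inversion for Dependent Sources}
The two lemmas show that any nearly independent demixing is nearly correct.

\begin{theorem}[Blind Inversion]\label{thm:blind}
For $S_\star\in\cS_k$ and $R\geq1$ there is $C=C(S_\star,k,L,R)$ with the following property. Let $h\in\cH$ and $S\in\cM$, and put $\eta=\delta_k(S,S_\star)+\delta_\perp(h(S))$. Then there is $m\in\Mon$ such that $m\circ h$ is $C$-Lipschitz on $Q_R$ and
\[
\|m\circ h-\id\|_{L^1(Q_R)}\leq C\eta,\qquad\|m\circ h-\id\|_{L^\infty(Q_R)}\leq C\eta^{k/(k+d)}.
\]
\end{theorem}
\begin{proof}
Choose $R_1$ large enough for Lemma \ref{lem:rigid}(ii) and such that $h(Q_R)\subseteq Q_{R_1}$ for all $h\in\cH$. All norms below are taken on $Q_{R_1}$. Let $\ell=h^{-1}$. After a permutation of the $y$-coordinates, the two lemmas give $C$-Lipschitz functions $n_i$ such that $\zeta(y)=\ell(y)-(n_i(y_i))_i$ satisfies $\|\zeta\|_{L^1}\leq C\eta$ and $\|\zeta\|_{W^{k,\infty}}\leq C$.

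On any subcube of side $\lambda\leq2$, the map $\zeta$ is within $C\lambda^k$ of a polynomial of degree less than $k$. Norms on such polynomials are equivalent, so $\|\zeta\|_\infty\leq C(\lambda^{-d}\eta+\lambda^k)$. Optimising in $\lambda$ gives $\|\zeta\|_\infty\leq C\eta^{k/(k+d)}$.

It remains to make $n_i$ monotone. Suppose that $n_i(-R_1)\leq n_i(R_1)$; the other case is symmetric. The function
\[
\bar n_i(x)=\min\Big\{n_i(R_1),\ \max_{[-R_1,x]}n_i\Big\}
\]
is non-decreasing and $C$-Lipschitz, and it agrees with $n_i$ at $\pm R_1$. It is constant on each component $(x,x')$ of $\{\bar n_i\neq n_i\}$. Hence $n_i(x)=n_i(x')$, and $|\bar n_i-n_i|\leq C|x'-x|$ on that component.

Let $z(x)$ be the average of $|\zeta|$ over the slice $\{y_i=x\}$. If $y,y'$ differ only in their $i$th coordinates $x,x'$, then $\ell(y)-\ell(y')=\zeta(y)-\zeta(y')$. Since $\ell$ is bi-Lipschitz, it follows that $z(x)+z(x')\geq c|x'-x|$. In particular $|x'-x|\leq C\|\zeta\|_\infty$. Since $z$ is $C$-Lipschitz, we also get
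\[
\int_x^{x'}|\bar n_i-n_i|\leq C|x'-x|^2\leq C\int_x^{x'}z.
\]
Taking all components together, $\|\bar n_i-n_i\|_{L^p}\leq C\|\zeta\|_{L^p}$ for $p=1,\infty$.

The function $m_i(x)=\bar n_i(x)+\eta x$ is strictly increasing. (If $\eta=0$, then $\zeta=0$ and $n_i$ is injective.) Extend it to a homeomorphism of $\R$. Then $m-\ell$ obeys both bounds, and the substitution $y=h(u)$ concludes the proof.
\end{proof}

\subsection{A Weakly Robust ICA-Inversion}
We can now state the main result.

\begin{theorem}[Robustness]\label{thm:robust}
The inversion $\hat\Phi$ is exact on $\mathcal I=\cS_k\times\cH$, and all its deviances are continuous on $\mathfrak C$ at every point of $\mathcal I$.

More precisely, for $S_\star\in\cS_k$ and $R\geq1$ there is $C=C(S_\star,k,L,R)$ such that
\begin{equation}\label{eq:main}
\partial^{1,R}_{\hat\Phi}(S,f)\ \leq\ C\,\delta_k(S,S_\star)\ \leq\ C\min\big\{\TV(S,S_\star),\ \sW(S,S_\star)^{k/(k+1)}\big\}
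\end{equation}
for all $S\in\cM$ and $f\in\cH$. For an arbitrary cause $(S,f)\in\mathfrak C$ and any $f_\star\in\cH$, put
\[
\eta=\delta_k\big(f_\star^{-1}(f(S)),S_\star\big),\qquad\rho=\|f_\star^{-1}\circ f-\id\|_{L^\infty(Q_R)}.
\]
If $\rho\leq1$, then
\begin{equation}\label{eq:main2}
\partial^{1,R}_{\hat\Phi}(S,f)\leq C(\eta+\rho),\qquad\partial^{\infty,R}_{\hat\Phi}(S,f)\leq C\big(\eta^{k/(k+d)}+\rho\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $g\in\hat\Phi(f(S))$, and put $S'=f_\star^{-1}(f(S))$ and $h=g\circ f_\star\in\cH_{k,L'}$. The map $f_\star^{-1}$ is a competitor in \eqref{eq:Phi}, and $\delta_\perp(S_\star)=0$. By Lemma \ref{lem:metric}(iii),
\[
\delta_\perp(h(S'))=\delta_\perp(g(f(S)))\leq\delta_\perp(S')\leq(d+1)\eta.
\]
Apply Theorem \ref{thm:blind} to $h$ and $S'$, with $L'$ and $R+1$ in place of $L$ and $R$. On $Q_R$, the map $m\circ g\circ f=(m\circ h)\circ(f_\star^{-1}\circ f)$ differs from $m\circ h$ by at most $C\rho$. This proves \eqref{eq:main2}. The choice $f_\star=f$ and Lemma \ref{lem:metric}(i) give \eqref{eq:main}.

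If $(S,f)=(S_\star,f_\star)$, then $h\in\Mon$ by Lemmas \ref{lem:factor} and \ref{lem:rigid}(i), which is exactness. Finally, let $(S_n,f_n)\to(S_\star,f_\star)$ in the metrisable space $\mathfrak C$. Then $f_\star^{-1}\circ f_n\to\id$ locally uniformly. By Skorokhod's representation, $f_\star^{-1}(f_n(S_n))\to S_\star$ weakly. Hence $\eta$ and $\rho$ tend to zero, and continuity follows from \eqref{eq:main2}.
\end{proof}

\subsection{Optimality}
Let $\I$ be finite, with at least two points. We call an IC signal \emph{regular} if the following holds for each $i$:
\begin{itemize}
\item $S^i$ has a smooth positive density on $\R^\I$;
\item all $S^i_t$ have the same smooth positive density $q_i$;
\item for each $t$, the conditional density of $(S^i_{t'})_{t'\neq t}$ given $S^i_t=x$ is a $C^1$ function of $x$ with values in $L^1$.
\end{itemize}
Stationary Gaussian IC signals with non-singular covariance are regular.

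\begin{theorem}[Optimality]\label{thm:optimal}
Let $S_\star$ be regular.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $\Psi$ be any inversion that is exact on $\{S_\star\}\times\cH_{k,L}$. Let $f_\star\in\cH_{k,L-1}$ be a smooth diffeomorphism and $R\geq1$. Then there are $c>0$ and signals $S_n,S_n'\neq S_\star$, converging to $S_\star$ in total variation, with
\begin{align*}
\partial^{1,R}_\Psi(S_n,f_\star)&\geq c\max\big\{\TV(S_n,S_\star),\ \sW(S_n,S_\star)^{k/(k+1)}\big\},\\
\partial^{\infty,R}_\Psi(S'_n,f_\star)&\geq c\,\TV(S'_n,S_\star)^{k/(k+d)}.
\end{align*}
\item Let $\I=\{s,t\}$, and let $S_\star$ be invariant under exchanging $s$ and $t$. Then $S_\star\in\cS_k$ if and only if, for every $L$, there is an inversion $\Psi$ that is exact on $\{S_\star\}\times\cH_{k,L}$ and satisfies
$\partial^{1,R}_\Psi(S,f)\leq C_R\TV(S,S_\star)$ for all $R\geq1$, $S\in\cM$ and $f\in\cH_{k,L}$.
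\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:optimal}. By (i), none of the exponents $1$, $k/(k+1)$ and $k/(k+d)$ in Theorem \ref{thm:robust} can be raised, even when $f_\star$ is linear.

\section{Applications}\label{sec:applications}
\subsection{Noise, Artefacts and Sampling}
The next result covers all three effects of Example \ref{ex:intro} at once.

\begin{proposition}
Let $(S_\star,f)\in\cS_k\times\cH$ and $R\geq1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\mathbb P(\|S-S_\star\|_\infty>\sigma)\leq\varepsilon$ under some coupling, then $\partial^{1,R}_{\hat\Phi}(S,f)\leq C(\varepsilon+\sigma^{k/(k+1)})$.
\item If $X_n\to f(S_\star)$ weakly and $g_n\in\hat\Phi(X_n)$, then $\inf_{m\in\Mon}\|m\circ g_n\circ f-\id\|_{L^\infty(Q_R)}\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i), the number $\eta=\varepsilon+\sigma^{k/(k+1)}$, if positive, satisfies $\varepsilon+\sigma\eta^{-1/k}\leq\eta$. Hence $\delta_k(S,S_\star)\leq\eta$. In (ii), the signals $f^{-1}(X_n)$ converge weakly to $S_\star$. Both claims now follow from Theorem \ref{thm:robust}.
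\end{proof}

In (i) the noise may depend on the source in any way. Part (ii) applies almost surely to the empirical laws of independent recordings. For $\I=[0,1]$ it also applies to linear interpolations of channels that are sampled on different grids of vanishing mesh.

\subsection{Limitations and Outlook}
The constant in Theorem \ref{thm:robust} comes from a compactness argument. Unlike those in \cite{Schell} and Proposition \ref{prop:linear}, it is not explicit, and we do not control its growth in $d$ or $R$. The inversion \eqref{eq:Phi} requires the profile $L$, and we make no claim about its computational cost. Our lower bounds concern finitely many times. Whether rough continuous-time sources admit a better Wasserstein exponent is a question we leave open.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:problem}}\label{app:linear}
\subsection{Proof of Proposition \ref{prop:linear}}
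Tensor norms are Euclidean. Put $\epsilon=\kappa br\leq\theta$, $Z_0=N^{-1}\Delta S$, $Z=N^{-1}A^{-1}\Delta(f(S))$ and $T_\star=\sum_i\gamma_ie_i^{\otimes3}$.

A product of $n$ increments of a path is the sum of the $n!$ corresponding iterated integrals. Hence
\[
\|\E Z_0^{\otimes2}-\mathrm I\|\leq\delta,\qquad\|\E Z_0^{\otimes3}-T_\star\|\leq6\cdot2^{-3/2}\delta\leq3\delta.
\]
As $\bar d<1$, we have $\|D\mathcal R\|_\infty\leq\bar d$ and so $|Z-Z_0|\leq\kappa\bar d|Z_0|$. With $\Sigma=\E Z^{\otimes2}$ it follows that
\[
\|\Sigma-\mathrm I\|\leq3\epsilon,\qquad\|\E Z^{\otimes3}-T_\star\|\leq7\epsilon,\qquad\|\E Z^{\otimes3}\|\leq2b.
\]
Therefore $\|\Sigma^{-1/2}-\mathrm I\|_{\mathrm{op}}\leq3\epsilon$, and $T=\E(\Sigma^{-1/2}Z)^{\otimes3}$ satisfies
\[
\|T-T_\star\|\leq7\epsilon+2b\big((1+3\epsilon)^3-1\big)\leq27b\epsilon=27\gamma\theta.
\]

The constraint on $B$ says that $BAN=O\Sigma^{-1/2}$ with $O$ orthogonal. For a minimiser, $\off(O^{\otimes3}T)\leq\off(T)\leq27\gamma\theta$, so $\off(O^{\otimes3}T_\star)\leq54\gamma\theta$. Let $d_i$ be the distance from $Oe_i$ to $\{\pm e_1,\dots,\pm e_d\}$. By Cauchy--Schwarz,
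\[
\off(O^{\otimes3}T_\star)^2=\sum_i\gamma_i^2-\sum_j\Big(\sum_i\gamma_iO_{ji}^3\Big)^2\geq\sum_i\gamma_i^2\Big(1-\sum_jO_{ji}^4\Big)\geq\frac12\sum_i\gamma_i^2d_i^2.
\]
If $|\gamma_{i_0}|$ is smallest, we obtain $D=\sum_{i\neq i_0}d_i^2\leq2(54\theta)^2<1$.

Two columns with the same nearest axis would have $d_i+d_{i'}\geq\sqrt2$, which forces $D\geq1$. So the columns $i\neq i_0$ have distinct nearest axes. For the remaining axis $j_0$ we have $1-O_{j_0i_0}^2=\sum_{i\neq i_0}O_{j_0i}^2\leq D$. Thus $\|O-P\|^2\leq3D\leq(133\theta)^2$ for a signed permutation $P$, and $\|BAN-P\|_{\mathrm{op}}\leq136\theta$.

Finally, take $M=PN^{-1}$ and $v=-f^{-1}(0)$. Then $|A^{-1}f(u-v)-u|\leq\bar d|u|$. As $\|BAN\|_{\mathrm{op}}\leq2$, this gives $|B(f(u-v))-Mu|\leq(136\theta+2\kappa\bar d)|Mu|\leq140\theta|Mu|$. \qed

\subsection{Proof of Proposition \ref{prop:noweak}}
For a signal $t\mapsto tZ$, the signature moments of order $n$ are the moments of $Z$ divided by $n!$. Let $Z$ have i.i.d.\ coordinates with full support, mean $0$, variance $1$ and non-zero third moment, and let $S_\star$ be its signal. Let $A$ be the rotation by $\pi/4$ in the first two coordinates.

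Every symmetric $3$-tensor is a finite sum of cubes, so $\E Z^{\otimes3}-\E(AZ)^{\otimes3}=\sum_iw_i^{\otimes3}$ for some vectors $w_i$. Choose finitely many $v_j$ such that $\sum_iw_i^{\otimes2}+2\sum_jv_j^{\otimes2}$ is a multiple of $\mathrm I$. Normalise
\[
\operatorname{Law}(AZ)+n^{-3}\sum_i\delta_{nw_i}+n^{-3}\sum_j(\delta_{nv_j}+\delta_{-nv_j})
\]
to a probability measure, and let $X_n$ be its signal. Then $X_n\in\cS_{\mathrm{orth}}$, and $S_n=A^{-1}X_n\to S_\star$ in total variation.

By hypothesis, any element of $\Psi(X_n)$ has a monomial linear part $M'$. Letting $|u|\to\infty$ gives $\partial^{\mathrm{lin}}_\Psi(S_n,A)\geq\inf_M\|M'AM^{-1}-\mathrm I\|_{\mathrm{op}}$. Suppose that $G=M'AM^{-1}$ is at distance less than $1/2$ from $\mathrm I$. Then its diagonal has no zeros, so its full $2\times2$ block is a principal block, say at $\{i,j\}$. There $G_{ii}G_{jj}=-G_{ij}G_{ji}$, whereas $|G_{ii}G_{jj}|>1/4>|G_{ij}G_{ji}|$. This is a contradiction. \qed

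\section{Proof of Lemma \ref{lem:factor}}\label{app:factor}
Let $\eta>\delta_k(S,S_\star)+\delta_\perp(h(S))$ and $\ell=h^{-1}$. It suffices to show $e_R(\ell)\leq C\eta$. As $e_R$ is bounded on $\cH$, we may assume that $\eta$ is small. Put $\lambda=\eta^{1/k}\leq1$.

For finite signed measures on a cube, write $\mu\approx\nu$ if $|\mu(a)-\nu(a)|\leq C\eta\|a\|_{(\lambda)}$ for all Lipschitz $a$. This relation is preserved by taking marginals and by multiplying with a function whose supremum and Lipschitz constant are at most $C$. It is also preserved by tensor products of positive measures of mass at most $C$, as one sees by replacing one factor at a time.

\smallskip\emph{Step 1: localisation.}
Let $\alpha,\beta$ be the laws of $h(S_\star)$ at times $s,t$. The joint law is $e^{F_\ell}\alpha\otimes\beta$. Let $P_j$ be the law of $(h_j(S_s),h_j(S_t))$, with marginals $\alpha_j,\beta_j$. Let $\chi(y)=\prod_j\chi_0(y_j)$, where $\chi_0:\R\to[0,1]$ is Lipschitz, equals $1$ on $[-R-1,R+1]$ and vanishes outside $[-R-2,R+2]$.

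The function $((\chi\otimes\chi)a)\circ(h\times h)$ is supported in a fixed cube, on which $h\times h$ is $C$-Lipschitz. Its $\|\cdot\|_{(\lambda)}$-norm is therefore at most $C\|a\|_{(\lambda)}$. Apply Lemma \ref{lem:metric}(ii) first to $S_\star$ and $S$, and then to $h(S)$ and the product of its components. This gives
\[
e^{F_\ell}\,\chi\alpha\otimes\chi\beta\approx(\chi\otimes\chi)\bigotimes_jP_j.
\]
Test functions of a single time give $\chi\alpha\approx\chi\bigotimes_j\alpha_j$ and $\chi\beta\approx\chi\bigotimes_j\beta_j$ in the same way. Hence
\begin{equation}\label{eq:loc}
\chi\alpha\otimes\chi\beta\approx c_1\sigma,\qquad e^{F_\ell}\,\chi\alpha\otimes\chi\beta\approx c_2\nu,
\end{equation}
where $\sigma=\bigotimes_j\sigma_j$ and $\nu=\bigotimes_j\nu_j$ are products of probability measures in the variables $(y_j,z_j)\in[-R-2,R+2]^2$. The measure $\alpha\otimes\beta$ has the density
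\[
\varpi(y,z)=|\det D\ell(y)|\,|\det D\ell(z)|\prod_iq_i(\ell_i(y))\,\tilde q_i(\ell_i(z)),
\]
which lies in $[c,C]$ almost everywhere on $Q_{R+2}^2$. Testing \eqref{eq:loc} with $a=1$ thus shows that $c_1,c_2\in[c,1]$ for small $\eta$.

\smallskip\emph{Step 2: a regular product approximation.}
Put $G=c_1e^{F_\ell}/c_2$, so that $G\sigma\approx\nu$. Let $G_j(y_j,z_j)$ be the integral of $G$ against $\bigotimes_{j'\neq j}\sigma_{j'}$. On their cubes, $G$ and all $G_j$ are at least $c$ and have $W^{k,\infty}$-norm at most $C$. This holds however singular $\sigma$ is, since $G_j$ is an average of slices of $G$.

Taking marginals gives $G_j\sigma_j\approx\nu_j$. Taking products then gives $(\prod_jG_j)\sigma\approx\nu\approx G\sigma$. So the function $D=G-\prod_jG_j$ satisfies $D\sigma\approx0$, and by \eqref{eq:loc},
\begin{equation}\label{eq:weakD}
\Big|\int D\,a\,(\chi\otimes\chi)\,\varpi\Big|\leq C\eta\|a\|_{(\lambda)}\qquad\text{for all Lipschitz }a.
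\end{equation}

\smallskip\emph{Step 3: from weak to strong.}
We claim that $\|D\|_{L^1(Q_R^2)}\leq C\eta$.

If $k=1$, then $\lambda=\eta$. Take $a=\max\{-1,\min\{1,D/\eta\}\}$. Then $\|a\|_{(\lambda)}\leq C$ and $aD\geq|D|-\eta$, so \eqref{eq:weakD} gives the claim.

If $k\geq2$, then $\varpi$ is $C$-Lipschitz on $Q_{R+2}^2$. Let $\varrho$ be a smooth even kernel supported in the unit ball of $\R^{2d}$, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Put $\varrho_\lambda=\lambda^{-2d}\varrho(\cdot/\lambda)$. Taylor's formula gives $|D-D*\varrho_\lambda|\leq C\lambda^k=C\eta$ on $Q_R^2$. The function
\[
a=\varpi^{-1}\cdot\big[\big(1_{Q_R^2}\operatorname{sgn}(D*\varrho_\lambda)\big)*\varrho_\lambda\big]
\]
is supported in $Q_{R+1}^2$ and has $\|a\|_{(\lambda)}\leq C$. For this $a$, inequality \eqref{eq:weakD} reads $\|D*\varrho_\lambda\|_{L^1(Q_R^2)}\leq C\eta$. The claim follows.

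Finally, $|\log G-\sum_j\log G_j|\leq C|D|$, and $\log G-F_\ell$ is constant. Hence $e_R(\ell)\leq C\eta$. \qed

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
We use the Hoeffding decomposition for the uniform distribution on a cube. Its projections are finite signed sums of partial averages, so they are bounded on $L^1$ and preserve continuity. In particular, a continuous function at $L^1$-distance zero from the additive functions is additive. If this holds on every cube, it holds globally, by the identity $G(y)=\sum_jG(y_je_j)-(d-1)G(0)$. The same applies to pair-additivity.

\subsection{Flat and Curved Components}
Let $\cA_i$ be the space of functions $\phi(u)=\int K_i(u,v)\omega(v)\,\mathrm dv$ with $\omega\in C_c(\R)$ and $\int\omega=0$.

\begin{lemma}\label{lem:additive}
For $\phi\in\cA_i$ and $R\geq1$ there are $R',C$ such that, for all $\ell\in\cH$, the distance in $L^1(Q_R)$ from $\phi\circ\ell_i$ to the additive functions is at most $Ce_{R'}(\ell)$. The same holds with the two arguments of $K_i$ exchanged.
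\end{lemma}
\begin{proof}
The function $\vartheta(z)=\omega(\ell_i(z))\prod_{i'\neq i}1_{[0,1]}(\ell_{i'}(z))\,|\det D\ell(z)|$ is bounded and has bounded support, uniformly in $\ell$. Substituting $v=\ell(z)$ and using $\int\omega=0$ gives $\int F_\ell(y,z)\vartheta(z)\,\mathrm dz=\phi(\ell_i(y))$. Integration against $\vartheta$ sends pair-additive functions to additive ones.
\end{proof}

The derivatives of the elements of $\cA_i$ are the functions $\int\xi_i(\cdot,v)\Omega(v)\,\mathrm dv$ with $\Omega\in C^1_c(\R)$. By (A1) they have no common zero. We call the index $i$ \emph{curved} if they span a space of dimension at least two, and \emph{flat} otherwise. Let $\cF$ be the set of flat indices.

There is $R_0$ with the following property. For every curved $i$ and compact interval $I\supseteq[-R_0,R_0]$, some finite vector $\Phi$ of elements of $\cA_i$ satisfies
\begin{equation}\label{eq:curve}
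\Phi'\neq0\text{ on }I,\qquad\text{and the vectors }\Phi'(u),\ u\in I,\text{ are not all parallel}.
\end{equation}
Indeed, take two elements whose derivatives are linearly independent on $[-R_0,R_0]$, and add finitely many more by compactness of $I$.

If $i$ is flat, each $\xi_i(\cdot,v)$ is a pointwise limit of multiples of one function. Hence $\xi_i(u,v)=\phi_i'(u)\psi_i'(v)$ for some $C^1$ functions $\phi_i,\psi_i$. By (A1) their derivatives have no zeros, so $\xi_i$ has constant sign. We can therefore write
\begin{equation}\label{eq:flat}
K_i(u,v)=xw-\Lambda_i(x)-\tilde\Lambda_i(w),\qquad x=\phi_i(u),\quad w=\psi_i(v).
\end{equation}
Up to a constant, $\phi_i$ lies in $\cA_i$. So Lemma \ref{lem:additive} applies to $\phi_i$, and by symmetry to $\psi_i$.

\begin{lemma}\label{lem:twins}
For flat $i$, the functions $\Lambda_i,\tilde\Lambda_i$ are smooth and have positive second derivatives. If $i\neq j$ are flat and $\xi_i,\xi_j$ have the same sign, then
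\begin{equation}\label{eq:twins}
\Lambda_i''(x_i)\tilde\Lambda_i''(w_i)=\Lambda_j''(x_j)\tilde\Lambda_j''(w_j)
\end{equation}
cannot hold for all $(x_i,w_i,x_j,w_j)$ in a product of four non-degenerate intervals.
\end{lemma}
\begin{proof}
By \eqref{eq:flat}, the law of $(\phi_i(S^i_{\star,s}),\psi_i(S^i_{\star,t}))$ is $e^{xw}\mu(\mathrm dx)\nu(\mathrm dw)$, where $e^{\Lambda_i}\mu$ and $e^{\tilde\Lambda_i}\nu$ are its marginals. Hence $e^{\Lambda_i(x)}=\int e^{xw}\nu(\mathrm dw)$ for almost every $x$ in the open interval $\phi_i(\R)$. By convexity the integral is finite on the whole interval, and by continuity the identity holds there. So $\Lambda_i$ is smooth, and $\Lambda_i''(x)$ is the variance of the tilted law $e^{xw-\Lambda_i(x)}\nu(\mathrm dw)$, which is positive. The same argument applies to $\tilde\Lambda_i$.

If \eqref{eq:twins} holds on a product of intervals, then each of its four factors is constant on its interval. Say $\Lambda_i''=\sigma$ and $\tilde\Lambda_i''=\tilde\sigma$. By uniqueness of Laplace transforms, $\nu$ and $\mu$ are multiples of Gaussian laws with variances $\sigma$ and $\tilde\sigma$. Then $e^{xw}\mu\otimes\nu$ is Gaussian with correlation $\sqrt{\sigma\tilde\sigma}$. So the $i$th pair has the Gaussian copula with correlation $\operatorname{sgn}(\xi_i)\sqrt{\sigma\tilde\sigma}$. The $j$th pair has the same copula, which contradicts (A2).
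\end{proof}

\subsection{Proof of Part (i)}
Here $F_\ell$ is pair-additive. By Lemma \ref{lem:additive}, $\phi\circ\ell_i$ is additive for each $\phi\in\cA_i$.

\smallskip\emph{Curved indices.}
Take $R$ so large that $I=\ell_i(Q_R)\supseteq[-R_0,R_0]$, and take $\Phi$ as in \eqref{eq:curve}. Write $\Phi(\ell_i(y))=\sum_jb_j(y_j)$ with Lipschitz $b_j$. For almost every $y\in Q_R$,
\[
b_j'(y_j)=\Phi'(\ell_i(y))\,\partial_j\ell_i(y)\qquad(j=1,\dots,d).
\]
So $b_j'(y_j)$ and $b_{j'}'(y_{j'})$ are parallel for almost every $(y_j,y_{j'})$. If two of the $b_j$ were non-constant, then by Fubini's theorem all $b_j'$ would be parallel to one fixed vector almost everywhere. Then $\Phi(I)$ would lie on a line, contrary to \eqref{eq:curve}. As $\Phi'\neq0$, it follows that $\ell_i$ depends on one coordinate on $Q_R$, and hence on $\R^d$.

\smallskip\emph{Flat indices.}
Assume $\cF\neq\emptyset$. Put $x(y)=(\phi_i(\ell_i(y)))_{i\in\cF}$ and $w(z)=(\psi_i(\ell_i(z)))_{i\in\cF}$. Both maps are additive, and their images are open boxes in $\R^\cF$. Put $\Lambda(x)=\sum_i\Lambda_i(x_i)$ and define $\tilde\Lambda$ likewise. The curved terms of $F_\ell$ are pair-additive by the previous step. Hence so is
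\begin{equation}\label{eq:FN}
\langle x(y),w(z)\rangle-\Lambda(x(y))-\tilde\Lambda(w(z)).
\end{equation}

Write $x(y)=x(0)+\sum_jb_j(y_j)$ and $w(z)=w(0)+\sum_jc_j(z_j)$ with $b_j(0)=c_j(0)=0$. Let $B_j$ and $C_j$ be the spans of the values of $b_j$ and $c_j$. Each of the two families spans $\R^\cF$. Taking a mixed difference of \eqref{eq:FN} in $y_j$ and $z_{j'}$ gives $B_j\perp C_{j'}$ for $j\neq j'$.

A vector in $B_j\cap\sum_{j'\neq j}B_{j'}$ is thus orthogonal to all the spaces $C_1,\dots,C_d$, so the sum of the $B_j$ is direct. Projecting the open set $x(\R^d)-x(0)$ shows that the locally Lipschitz curve $b_j(\R)$ is open in $B_j$. Hence $\dim B_j\leq1$.

Let $M$ be an invertible matrix whose columns span the non-zero $B_j$, and index its columns by these $j$. Then
\[
x(y)=x(0)+M(\beta_j(y_j))_j,\qquad w(z)=w(0)+M^{-\top}(\gamma_j(z_j))_j
\]
for non-constant locally Lipschitz functions $\beta_j,\gamma_j$. Fixing $z$ in \eqref{eq:FN} shows that $\Lambda(x(0)+M\beta)$ is additive in $\beta$. Fixing $y$ gives the corresponding statement for $\tilde\Lambda$. So the matrices
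\[
D=M^\top\Lambda''(x)M\qquad\text{and}\qquad M^{-1}\tilde\Lambda''(w)M^{-\top}
\]
are diagonal throughout the two boxes. Multiplying them shows that each column of $M$ is an eigenvector of the diagonal matrix $\tilde\Lambda''(w)\Lambda''(x)$.

Suppose that column $j$ has non-zero entries in two rows $i\neq i'$. Then \eqref{eq:twins} holds identically for the pair $i,i'$. Also $M^{-\top}=\Lambda''(x)MD^{-1}$ has the same sign pattern as $M$. Differentiating $x_i$ and $w_i$ at the same point gives, for almost every $y$,
\[
(\phi_i'\psi_i')(\ell_i(y))\,(\partial_j\ell_i(y))^2=M_{ij}(M^{-\top})_{ij}\,\beta_j'(y_j)\gamma_j'(y_j),
\]
and likewise for $i'$. Where $\beta_j'(y_j)\neq0$, both $\partial_j\ell_i$ and $\partial_j\ell_{i'}$ are non-zero. So $\xi_i$ and $\xi_{i'}$ both have the sign of $\beta_j'\gamma_j'$ at such a point. This contradicts Lemma \ref{lem:twins}.

Hence $M$ is monomial, and every $\ell_i$ depends on a single coordinate. Since $\ell$ is a homeomorphism, $\ell\in\Mon$. \qed

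\subsection{Proof of Part (ii)}
Take $R$ so large that $\ell(Q_R)\supseteq Q_{R_0}$ for all $\ell\in\cH$. If the claim fails, there are $\ell_n\in\cH$ with
\[
\min_\pi\|\ell_n-\ell_n^\pi\|_{L^1(Q_R)}>n\,e_n(\ell_n).
\]
The left side is bounded. By compactness and part (i), a subsequence converges locally uniformly to an element of $\Mon\cap\cH$. After permuting coordinates, the limit is $y\mapsto(m_i(y_i))_i$.

We drop the index $n$ and put $\zeta=\ell-\ell^{\id}$ and $a=\|\zeta\|_{L^1(Q_R)}>0$. Then $\zeta\to0$ uniformly on $Q_R$, and $e_{R'}(\ell)=o(a)$ for every fixed $R'$. Regard $y,z$ as independent and uniform on $Q_R$, so that $\E[\zeta_i(y)\mid y_i]=0$. Put $u_i=m_i(y_i)$ and $v_i=m_i(z_i)$. Write $\simeq$ for equality up to $o(a)$ in $L^1$. We shall show $\zeta\simeq0$, which contradicts the definition of $a$.

Let $\phi\in\cA_i$. Both $\ell_i(y)$ and $\ell_i^{\id}(y)$ converge uniformly to $u_i$, so
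\[
\phi(\ell_i(y))\simeq\phi(\ell^{\id}_i(y))+\phi'(u_i)\zeta_i(y).
\]
By Lemma \ref{lem:additive}, the last term is additive up to $o(a)$. Its conditional mean given $y_i$ is zero. Therefore
\begin{equation}\label{eq:lin}
\phi'(u_i)\zeta_i(y)\simeq\sum_{j\neq i}b_{ij}(y_j),
\end{equation}
where the $b_{ij}$ are centred and are $O(a)$ in $L^1$.

\smallskip\emph{Curved indices.}
Apply \eqref{eq:lin} to the vector $\Phi$ of \eqref{eq:curve} for $I=m_i([-R,R])$. This gives $\Phi'(u_i)\zeta_i\simeq b$, where the vector $b$ does not depend on $y_i$. Hence $\E\operatorname{dist}(b,\R\Phi'(u_i))=o(a)$. By \eqref{eq:curve}, the map $\beta\mapsto\E\operatorname{dist}(\beta,\R\Phi'(u_i))$ is a norm, and it does not depend on $n$. Integrating first over $y_i$ thus gives $b\simeq0$. Since $\Phi'\neq0$, we conclude that $\zeta_i\simeq0$.

\smallskip\emph{Flat indices.}
For $i\in\cF$ put $x_i=\phi_i(u_i)$ and $w_i=\psi_i(v_i)$. As in \eqref{eq:lin},
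\begin{equation}\label{eq:bc}
\phi_i'(u_i)\zeta_i(y)\simeq\sum_{j\neq i}b_{ij}(y_j),\qquad\psi_i'(v_i)\zeta_i(z)\simeq\sum_{j\neq i}c_{ij}(z_j).
\end{equation}
Expand $F_\ell$ to first order around the pair-additive function $K(\ell^{\id}(y),\ell^{\id}(z))$. The curved indices contribute $o(a)$. Since $e_R(\ell)=o(a)$, equation \eqref{eq:flat} shows that
\begin{equation}\label{eq:first}
\sum_{i\in\cF}\sum_{j\neq i}\Big[\big(w_i-\Lambda_i'(x_i)\big)b_{ij}(y_j)+\big(x_i-\tilde\Lambda_i'(w_i)\big)c_{ij}(z_j)\Big]
\end{equation}
is pair-additive up to $o(a)$. So each of its Hoeffding components that involves two different indices is $\simeq0$. We denote centring by a superscript $\circ$.

For $i\neq j$, the component in $(y_j,z_i)$ gives
\[
1_{i\in\cF}\,w_i^\circ\,b_{ij}(y_j)+1_{j\in\cF}\,x_j^\circ\,c_{ji}(z_i)\simeq0.
\]
It follows that all terms of \eqref{eq:bc} with curved $j$ are $\simeq0$. If $i$ and $j$ are both flat, multiply by $w_i^\circ$ and average over $z_i$. This shows that $b_{ij}$ is a multiple of $x_j^\circ$ up to $o(a)$, with a coefficient that is $O(a)$. Along a subsequence there are therefore constants $\tau_{ij}$ with
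\begin{equation}\label{eq:tau}
b_{ij}\simeq a\,\tau_{ij}\,x_j^\circ,\qquad c_{ji}\simeq-a\,\tau_{ij}\,w_i^\circ.
\end{equation}

Now divide the components of \eqref{eq:first} in $(y_i,y_j)$ and in $(z_i,z_j)$ by $a$ and pass to the limit. We obtain the exact identities
\[
\tau_{ij}\Lambda_i'(x_i)^\circ x_j^\circ+\tau_{ji}\Lambda_j'(x_j)^\circ x_i^\circ=0,\qquad
\tau_{ji}\tilde\Lambda_i'(w_i)^\circ w_j^\circ+\tau_{ij}\tilde\Lambda_j'(w_j)^\circ w_i^\circ=0.
\]
Their mixed derivatives in $(x_i,x_j)$ and $(w_i,w_j)$ are
\[
\tau_{ij}\Lambda_i''(x_i)=-\tau_{ji}\Lambda_j''(x_j),\qquad\tau_{ji}\tilde\Lambda_i''(w_i)=-\tau_{ij}\tilde\Lambda_j''(w_j).
\]
Suppose that some $\tau_{ij}\neq0$. Then $\tau_{ij}\tau_{ji}<0$, and multiplying the two equations gives \eqref{eq:twins} on a product of intervals.

It remains to compare the signs of $\xi_i$ and $\xi_j$. Both relations in \eqref{eq:bc} describe the same function $\zeta_i$. Evaluating them at the same argument and using \eqref{eq:tau} gives, in the limit,
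\[
\psi_i'(u_i)\sum_{j'\in\cF\setminus\{i\}}\tau_{ij'}\phi_{j'}(u_{j'})^\circ=-\phi_i'(u_i)\sum_{j'\in\cF\setminus\{i\}}\tau_{j'i}\psi_{j'}(u_{j'})^\circ.
\]
Differentiating in $u_j$ yields $\tau_{ij}\psi_i'\phi_j'=-\tau_{ji}\phi_i'\psi_j'$. As $\tau_{ij}\tau_{ji}<0$, the functions $\xi_i$ and $\xi_j$ have the same sign. This contradicts Lemma \ref{lem:twins}.

So all $\tau_{ij}$ vanish. By \eqref{eq:bc} and \eqref{eq:tau}, $\zeta_i\simeq0$ for flat $i$ as well. Hence $\zeta\simeq0$, which is the required contradiction. \qed

\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}
\subsection{Perturbation by Flows}
Put $q(u)=\prod_iq_i(u_i)$. For a smooth function $H$ with compact support in the interior of $Q_R\cap\{u_2\geq0\}$, consider the vector field
\[
v=q^{-1}(\partial_2H,-\partial_1H,0,\dots,0),
\]
and let $\varphi$ be its time-one flow. As $\operatorname{div}(qv)=0$, the flow preserves $q(u)\,\mathrm du$.

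Let $J_i(x)$ be the sum over $t\in\I$ of the $L^1$-norms of the $x$-derivatives of the conditional densities in the definition of regularity. The functions $J_i$ are continuous. Let $G$ be the density of $S_\star$ with respect to $q^{\otimes\I}$. Then $\varphi(S_\star)$ has the density $G\circ\varphi^{-1}$. Differentiating along the flow and using the invariance of $q^{\otimes\I}$ gives
\begin{equation}\label{eq:tvflow}
\TV(\varphi(S_\star),S_\star)\leq\sum_{t,i}\int|v_i(u_t)\,\partial_{u_{t,i}}G|\,\mathrm dq^{\otimes\I}=\sum_i\int J_i(u_i)|v_i(u)|\,q(u)\,\mathrm du.
\end{equation}

Let $\Psi$ and $f_\star$ be as in (i). If $\|v\|_{C^k}$ is below a fixed small threshold, then $\varphi^{\pm1}$ are $C^k$-close to the identity, and $f_\star\circ\varphi\in\cH_{k,L}$. The causes $(\varphi(S_\star),f_\star)$ and $(S_\star,f_\star\circ\varphi)$ have the same observable. By exactness, each $g$ returned by $\Psi$ satisfies $g\circ f_\star\in\Mon\circ\varphi^{-1}$. A change of variables gives
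\[
\partial^{p,R}_\Psi(\varphi(S_\star),f_\star)\geq c\inf_{m\in\Mon}\|m-\varphi\|_{L^p(Q_R)}.
\]

Put $w(u)=\varphi_1(u)-u_1$. If the first component $m_1$ of $m$ does not depend on $u_2$, then
\[
w(u)=(\varphi_1-m_1)(u)-(\varphi_1-m_1)(u-Re_2)\qquad\text{on }Q_R\cap\{u_2\geq0\}.
\]
If $m_1$ is a function of $u_2$, then $\|m_1-u_1\|_{L^p}$ is bounded below, and it exceeds $2\|w\|_{L^p}$ once the threshold is small. In both cases $\|w\|_{L^p}\leq2\|m-\varphi\|_{L^p}$. Together with the flow equation this yields
\begin{equation}\label{eq:devflow}
\partial^{p,R}_\Psi(\varphi(S_\star),f_\star)\geq c\|w\|_{L^p},\qquad\|w-v_1\|_\infty\leq\|v\|_\infty\|Dv\|_\infty.
\end{equation}
Fix a non-zero $H_0\in C_c^\infty((0,1)^d)$.

\subsection{Proof of Part (i)}
Let $\lambda=R/n$ with $n$ large, and take
\[
H(u)=\theta\lambda^{k+1}\sum_{z\in\{0,\dots,n-1\}^d}H_0(u/\lambda-z).
\]
Then $\|v\|_{C^k}\leq C\theta$, $\|v\|_\infty\leq C\theta\lambda^k$ and $\|v_1\|_{L^1}\geq c\theta\lambda^k$. Fix a small $\theta>0$ and put $S_n=\varphi(S_\star)$. By \eqref{eq:tvflow} and \eqref{eq:devflow},
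\[
\TV(S_n,S_\star)\leq C\lambda^k,\qquad\partial^{1,R}_\Psi(S_n,f_\star)\geq c\lambda^k.
\]
The flow preserves each cell of the grid $\lambda\mathbb Z^d$. So $S_n$ and $S_\star$ give the same mass to each product of cells over $t\in\I$. Coupling them maximally within each such product gives
\[
\sW(S_n,S_\star)\leq\sqrt d\,\lambda\,\TV(S_n,S_\star)\leq C\lambda^{k+1}.
\]
This proves the first bound.

For $S_n'$, keep only the term $z=0$ in $H$. Then $\TV(S_n',S_\star)\leq C\lambda^{k+d}$ and $\partial^{\infty,R}_\Psi(S_n',f_\star)\geq c\lambda^k$. All these signals differ from $S_\star$, because their deviance is positive. \qed

\subsection{Proof of Part (ii)}
If $S_\star\in\cS_k$, apply Theorem \ref{thm:robust}.

Suppose that (A2) fails. A smooth componentwise diffeomorphism makes all one-time marginals standard Gaussian. Two components then become identically distributed Gaussian pairs, and rotating them by $\pi/4$ preserves the law. Conjugating back gives a smooth diffeomorphism $\varphi\notin\Mon$ with $\varphi(S_\star)=S_\star$. No inversion is exact once $\cH_{k,L}$ contains both $\id$ and $\varphi$.

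Suppose that (A1) fails. By symmetry and relabelling, we may assume $\xi_1(x_0,\cdot)=0$. The derivative of the conditional density at $x_0$ is then a constant multiple of that density. It integrates to zero, so $J_1(x_0)=0$. Take $f_\star=\id$, $L$ large, $R>|x_0|+1$ and, for $0<\varepsilon<1$,
\[
H(u)=\theta H_0\big((u_1-x_0)/\varepsilon,\ u_2/\varepsilon^2,\ u_3,\dots,u_d\big).
\]
Then $c\theta\varepsilon\leq\|v_1\|_{L^1}\leq C\theta\varepsilon$ and $\|v_2\|_{L^1}\leq C\theta\varepsilon^2$. If $\theta=\theta(\varepsilon)$ is small enough, \eqref{eq:devflow} gives an $L^1$-deviance of at least $c\theta\varepsilon$. On the other hand, \eqref{eq:tvflow} gives
\[
\TV(\varphi(S_\star),S_\star)\leq C\theta\varepsilon\Big(\varepsilon+\sup_{|x-x_0|\leq\varepsilon}J_1(x)\Big)=o(\theta\varepsilon)\qquad(\varepsilon\to0).
\]
So no finite $C_R$ exists. \qed

\section{Related Work}
The framework of causes, deviances and IC-defects is Schell's \cite{Schell}. Proposition \ref{prop:linear} is an elementary perturbation bound for Comon's contrast. First-order stability of orthogonal tensor decompositions is well known \cite{AGHKT}, and our point is that the increments already contain all that is needed. The inversion \eqref{eq:Phi} follows the principle of \cite{SO} with a different contrast. The comparison step in the proof of Theorem \ref{thm:robust} is the usual one for minimum distance methods \cite{DL}.

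The use of pointwise mutual information in nonlinear ICA goes back to Hyv\"arinen and Morioka \cite{HM}. Conditions on $\xi_i$ appear in \cite{HM,Halva,SO}, and our flat components are a variant of the quasi-Gaussian ones in \cite{HM}. Lemma \ref{lem:rigid}(i) is an identifiability statement of that type, and we do not count it among our contributions. We prove it because the compactness argument needs it for Lipschitz maps under (A1) and (A2). Its Hessian and eigenvector steps adapt arguments from linear ICA \cite{Theis,SOBI}.

Interpolation between Wasserstein and $L^1$ distances for smooth densities is known, see e.g.\ \cite{CW}. Applied to the densities at hand, which have only $k-1$ derivatives, it would give the exponent $(k-1)/k$ and nothing for $k=1$. Lemma \ref{lem:factor} avoids this loss. Deriving a stability inequality from compactness and linearisation is a standard strategy \cite{BE}. Measure-preserving maps have been a source of counterexamples in nonlinear ICA since \cite{HP}.

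\end{document}
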